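# Regression Methods with Relative Error Bounds for Pricing American-Style Options

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsitsiklis and Van Roy proved that when an option with $N$ exercise periods is priced by least-squares regression under the law of the state process, the squared approximation errors of the individual dates at worst add up. We show that this additivity, with constant one, holds for every quasi-likelihood loss with a concave variance function, and that concavity cannot be dropped. For relative entropy, with nonnegative payoffs and approximating functions, only first moments are needed and the result is a relative error bound. Features that match the continuation values within a factor $1\pm\eta$, $\eta\le 1/2$, give the price with relative error at most $\sqrt{2N}\eta+N\eta^2$. In a lognormal example, the new method has relative error at most $1/N$, while least squares with the same features overprices by a factor exponential in $N$. We also analyze a simulation-based version with $K$ features and nominal sample size $m\ge NK$ per date. Sampling adds $O(\sqrt{NK/m})$ to the relative error bound, however heavy the tails and however small the price. This requires known feature means and the ability to draw transitions from laws tilted by the payoff and the approximating functions.**

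## I. Introduction

American-style options on several underlying variables are usually priced by regression. One moves backward in time and, at each exercise date, fits a combination of basis functions to simulated values of holding the option [1], [2]. Each fit inherits the errors of all later dates, so the central question is how these errors accumulate.

Tsitsiklis and Van Roy answered this question for least squares [1, Theorem 1]. Suppose that the regression at date $n$ is weighted by the law of the state at that date. Then the root-mean-square error $\tilde e_n$ of the algorithm, and the smallest error $e_n^*$ that the basis allows, satisfy

$$\tilde e_n^2\le \alpha^2\tilde e_{n+1}^2+(e_n^*)^2, \tag{1}$$

where $\alpha$ is the discount factor. Errors of size $\epsilon$ at $N$ dates thus produce an error of at most $\sqrt N\epsilon$.

This result has three limitations. It requires second moments, which can be infinite in standard stochastic volatility models [3]. It measures errors in a norm that can be exponentially larger than the price, and we will see that the algorithm itself, not just the bound, then fails. Finally, it concerns exact expectations, and the accompanying result on simulation is asymptotic.

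In this paper, we address all three by changing the regression loss. Theorem 1 proves an additive recursion for every loss with a concave variance function, and contains (1) as the case of constant variance. With relative entropy as the loss and a nonnegative architecture, it needs only first moments and bounds the *relative* pricing error. Theorem 2 gives the same recursion for a finite sample, with one additional explicit term, under the sampling assumptions of Section VI. No higher moment or condition number enters. We do not reduce the factor $\sqrt N$, and we show that no method based only on the law of the payoffs and features can do so. The gain lies in the quantity that this factor multiplies, and in the weaker integrability required.

Work subsequent to [1] has largely kept the quadratic loss. It includes limit theorems [4], bounds for the resulting exercise rules [5], and nonasymptotic estimates of mean-square error [6]–[8]. Glasserman and Yu [9] show that, with polynomial features and ordinary trajectories, the necessary number of paths can grow exponentially or faster in the number of features. Chen and Goldberg [10] obtain relative error guarantees without features, by nested simulation. Their cost bound is exponential in the inverse accuracy and in a normalized second moment of the maximal payoff.

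The closest result that we know is due to van der Laan and Kallus [11]. They use relative entropy projections to estimate occupancy ratios in policy evaluation, and obtain an additive recursion. Their equation has no stopping decision, their approximating functions have uniformly bounded logarithms, and the approximation error is multiplied by a constant that depends on this bound.

Several of our tools are borrowed. The losses are Wedderburn's quasi-likelihoods [12], and the criterion for their joint convexity is from [13]. The key pointwise inequality is the four-point property of Csiszár and Tusnády [14], which is also known for jointly convex divergences (see [15]). The entropic fit is a reverse information projection [16]. One of our estimators is a Poisson analog of Cover's universal portfolio [17]. Our use of leave-one-out arguments and leverages follows ideas from density estimation and portfolio selection [18], [19]. Distribution-free bounds for a single mixture fit are studied in [20].

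Section II states the pricing problem, and Section III describes the algorithm. Section IV gives two examples in which an unsuitable loss leads to exponentially large errors. Section V contains the main theorem, and Section VI its finite-sample version. Section VII concludes.

## II. The Pricing Problem

Let $x_0,\ldots,x_N$ be a Markov process under the risk-neutral measure, with $x_0$ deterministic. Let $\pi_n$ be the law of $x_n$, and write

$$\pi_n[f]=E[f(x_n)],\qquad (P_nf)(x)=E[f(x_{n+1})\mid x_n=x].$$

Exercise at date $n$ pays $g_n(x_n)$, expressed in date-0 money and assumed integrable. In the setting of [1], $g_n=\alpha^ng$. The value functions $J_n$ and continuation values $Q_n$ are given by

$$J_N=g_N,\qquad Q_n=P_nJ_{n+1},\qquad J_n=\max(g_n,Q_n).$$

Since $g_0(x_0)$ is known, we refer to the number $Q_0$ as the price. From $\pi_n[J_n]\ge\pi_n[Q_n]=\pi_{n+1}[J_{n+1}]$ we obtain

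$$\pi_n[Q_n]\le Q_0,\qquad \pi_{n+1}[g_{n+1}]\le Q_0,\qquad 0\le n<N. \tag{2}$$

## III. Approximations

### A. Losses

A *variance function* is a continuous positive function $v$ on an interval $I$. For $q,f\in I$, it defines the loss

$$D(q,f)=\int_f^q\frac{q-s}{v(s)}\,ds=\int_0^1\frac{(1-t)(q-f)^2}{v(f+t(q-f))}\,dt. \tag{3}$$

We also define

$$R(y,h,f)=\frac{(y-h)(f-h)}{v(h)}.$$

The choice $v\equiv1$ gives $D(q,f)=(q-f)^2/2$.

We admit one function that vanishes at an endpoint, namely $v(s)=s$ on $I=[0,\infty)$. In this *entropic case*, $D$ is the relative entropy

$$H(q,f)=q\log(q/f)-q+f,$$

with $H(0,f)=f$ and $H(q,0)=\infty$ for $q>0$. Here $R(y,h,f)=yf/h-y-f+h$, where $yf/h$ is read as $0$ if $yf=0$, and as $\infty$ if $yf>0=h$.

### B. Approximate Value Iteration

Suppose that the payoffs take values in $I$. For each $n<N$, let $\mathcal C_n$ be a convex set of $\pi_n$-integrable functions with values in $I$. The set $\mathcal C_0$ consists of all constants in $I$.

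We call $h\in\mathcal C_n$ a *fit* to a function $y$ if, for every $f\in\mathcal C_n$, the function $R(y,h,f)$ is integrable and

$$\pi_n[R(y,h,f)]\le0. \tag{4}$$

This is the first-order condition for minimizing $\pi_n[D(y,\cdot)]$ over $\mathcal C_n$. It is affine in $y$, so a conditional expectation can be replaced by the value at a single successor state, as in least squares.

The idealized algorithm starts from $\tilde J_N=g_N$ and sets

$$\tilde Q_n=\text{a fit to }P_n\tilde J_{n+1},\qquad \tilde J_n=\max(g_n,\tilde Q_n). \tag{5}$$

Its error, and the smallest error allowed by the architecture, are

$$\tilde d_n=\pi_n[D(Q_n,\tilde Q_n)],\qquad d_n^*=\inf_{f\in\mathcal C_n}\pi_n[D(Q_n,f)].$$

We set $\tilde d_N=0$ and note that $d_0^*=0$. If $v\equiv1$, payoffs and features are square integrable, and $\mathcal C_n$ is the span of the features, then (4) reduces to the normal equations and (5) is the algorithm of [1].

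### C. Nonnegative Architectures

For features $\phi_{n1},\phi_{n2},\ldots$, write $\Phi_nr=\sum_kr_k\phi_{nk}$. Our relative error bounds use the following assumption.

*Assumption 1:*

1) The payoffs are nonnegative, and $Q_0>0$.
2) At each date there are at most $K$ features, all integrable. The only feature at date 0 is the constant 1.
3) $\mathcal C_n=\{\Phi_nr: r\in S_n\}$, where $S_n$ is a closed convex cone with nonempty interior. The function $\Phi_nr$ is everywhere positive for interior $r$, and $\pi_n[\Phi_nr]>0$ for all nonzero $r\in S_n$.

The basic example consists of nonnegative combinations of nonnegative features that have positive means and no common zero. In that case $S_n$ is the orthant.

*Lemma 1:* Let Assumption 1 hold, and let $v(s)=c+s$ on $[0,\infty)$, with $c\ge0$. Then every integrable $y\ge0$ has a fit.

*Proof:* Drop the index $n$ and put $a(r)=\pi[\Phi r]$. Fix an interior point $\bar r$ of $S$. On $S$, $a(r)$ is bounded below by a positive multiple of $\|r\|$. Hence there is a constant $C$ such that $Ca(r)\bar r-r\in S$, and so $\Phi r\le Ca(r)\Phi\bar r$, for all $r\in S$. Define

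$$L(r)=a(r)-\pi\left[(y+c)\log\frac{\Phi r+c}{\Phi\bar r+c}\right].$$

The logarithm is at most $\log\max(1,Ca(r))$. Thus $L$ tends to infinity with $\|r\|$, and is lower semicontinuous by Fatou's lemma. It is finite at $\bar r$, so it has a minimizer $r$ on $S$. Put $h=\Phi r$. Then $h+c>0$ almost everywhere on $\{y+c>0\}$.

For $f\in\mathcal C$ and $0<t\le1/2$, comparison with $h+t(f-h)$ gives

$$\pi\left[(y+c)\,\frac1t\log\left(1+t\,\frac{f-h}{h+c}\right)\right]\le\pi[f-h],$$

where the integrand is zero when $y+c=0$. The factor multiplying $y+c$ is at least $-2\log2$, and it increases to $(f-h)/(h+c)$ as $t\downarrow0$. Monotone convergence gives both the integrability of $R$ and (4). **Q.E.D.**

## IV. The Effect of the Loss

Both examples in this section use exact expectations and the trajectory distributions $\pi_n$.

### A. Least Squares in a Lognormal Model

Let $W_n$ be a standard Gaussian random walk, and let $x_n=\exp(W_n-n/2)$. The interest rate is zero, the features for $n\ge1$ are $1,x,x^2$, and

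$$g_n(x)=x^{2-\gamma},\qquad \gamma=N^{-2}.$$

The payoff is thus very nearly one of the features.

*Proposition 1:* Use least squares over any closed convex cone of quadratics that contains $1,x,x^2$, for instance their span or their nonnegative combinations. For all large $N$,

$$\tilde Q_0/Q_0\ge e^N/(20N).$$

*Proof:* Let $M_n^{(s)}=\exp(sW_n-s^2n/2)$, which is $x_n^s$ divided by its mean. The payoff process is a submartingale, so $Q_n=Q_0M_n^{(2-\gamma)}$.

Fix $n=N-1$, and put $q=e^n$ and $w=e^{-\gamma n}$. Write

$$h=\tilde Q_n/Q_0=\sum_{j=0}^2\theta_jM_n^{(j)},\qquad B=\max_j|\theta_j|,\qquad \delta=B/q.$$

Since $h$ is the projection of $M_n^{(2-\gamma)}$ on a cone,

$$E[hM_n^{(k)}]\ge E[M_n^{(2-\gamma)}M_n^{(k)}]\quad(k=0,1,2),\qquad E[h^2]=E[hM_n^{(2-\gamma)}].$$

We have $E[M_n^{(s)}M_n^{(t)}]=q^{st}$. The case $k=0$ gives $E[h]\ge1$, and hence $B\ge1/3$. The case $k=1$ gives $\theta_2\ge w-2\delta$. The equality gives

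$$|\theta_2(\theta_2-w^2)|\le (8B^2q^2+2Bq^2)/q^4\le14\delta^2.$$

Suppose that $\delta\le1/(3N)$ and $N$ is large. Then $\theta_2\ge1/2$, and so $w-w^2\le2\delta+28\delta^2$. This is impossible, because $N(w-w^2)\to1$. Therefore $B>q/(3N)$.

Under the density $M_n^{(k)}$, the variable $W_n$ is normal with mean $kn$ and variance $n$. Integrating $h$ over $\{|W_n-jn|<n/2\}$, where $|\theta_j|=B$, shows that $E|h|\ge(1-o(1))B$. As $E[h]>0$, we have $E[h^+]\ge E|h|/2$.

Finally, the cone contains 1, so every regression satisfies $\pi_k[\tilde Q_k]\ge\pi_{k+1}[\tilde J_{k+1}]$. Since $\tilde J_k\ge\tilde Q_k^+$,

$$\tilde Q_0\ge Q_0E[h^+]\ge(1-o(1))\,Q_0\,\frac{e^{N-1}}{6N}.$$

The claim follows from $6e<20$. **Q.E.D.**

There is no conflict with (1), whose right-hand side is here far larger than the squared price. One could repair this particular example by a well-chosen change of numeraire. The entropic loss calls for no such choice. It is homogeneous of degree one, so dividing all values by a positive martingale and reweighting the law by that martingale leaves it unchanged.

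### B. Variance Functions That Are Not Concave

The most obvious way to target relative errors is to take $v(s)=s^2$. This choice, like every nonconcave one, destroys additivity.

*Proposition 2:* Let $v$ be continuous, positive, and not concave on an open interval $I$. There is $\rho>1$ such that, for arbitrarily large $N$, some finite-state problem has

$$\tilde d_1\ge\rho^N\sum_nd_n^*>0.$$

Each $\mathcal C_n$ consists of the $I$-valued combinations of at most two features, and each fit is a global minimizer of the loss.

*Proof:* Choose $a<b$ in $I$, with midpoint $\bar a$, such that

$$\mu=\frac{v(a)+v(b)}{2v(\bar a)}>1.$$

Choose an integer $L$ with $\nu=\mu\cos^{2L}(\pi/(2L))>1$. For an integer $M\ge1$, let $t_j=1+j(L+1)$ and $N=t_M+1$.

At date 1, a uniform label $j\in\{0,\ldots,M\}$ and an independent fair sign $\sigma$ are revealed. At date $t_j$, a fair coin sets $g_N$ to $a$ or $b$. Early exercise pays a constant in $I$ below $a$. Thus $Q_n=\bar a$ before the toss, and $Q_n=g_N$ from then on.

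At date $n$, use the inner product $\pi_n[hh'/v(Q_n)]$. With $\mathbf 1_j$ the indicator of label $j$, define

$$w_j=\sigma\mathbf 1_jv(g_N),\qquad \bar w_j=E[w_j\mid x_{t_j-1}]=\sigma\mathbf 1_j\mu v(\bar a)\quad(j\ge1).$$

Both are orthogonal to $Q_n$ because of the sign. For $n\ge t_j$, the squared norm of $w_j$ is $\mu v(\bar a)/(M+1)$. For $n<t_j$, that of $\bar w_j$ is $\mu$ times as large.

At date $t_M$, use the single feature $Q_{t_M}+\epsilon w_M$. At date $n=t_j-1-l$, for $1\le j\le M$ and $0\le l\le L$, use the two features

$$Q_n,\qquad \cos\left(\frac{\pi l}{2L}\right)\frac{\bar w_j}{\sqrt\mu}+\sin\left(\frac{\pi l}{2L}\right)w_{j-1}.$$

Only $d^*_{t_M}$ is nonzero, and it equals $\tilde d_{t_M}$.

Let $\epsilon\to0$ with $M$ fixed. If the target $y$ is within $O(\epsilon)$ of $Q_n$, a loss of $O(\epsilon^2)$ is attainable. Minimizers therefore exist and lie within $O(\epsilon)$ of $Q_n$. In that range early exercise is inactive, and, uniformly,

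$$D(y,f)=\frac{(y-f)^2}{2v(Q_n)}+o(\epsilon^2).$$

It follows that the first fit has error $\epsilon w_M+o(\epsilon)$, and that each subsequent fit acts on the first-order error by orthogonal projection.

An error $Aw_j$ at date $t_j$ becomes $A\bar w_j$ at date $t_j-1$. After $L$ projections through equal angles, it becomes $A\sqrt\nu\,w_{j-1}$ at date $t_{j-1}$. Hence $\tilde d_1/d^*_{t_M}\to\nu^M$, and any $\rho\in(1,\nu^{1/(L+1)})$ will do. **Q.E.D.**

## V. The Use of Concave Variance Functions

We now show that concavity is sufficient for additivity. We need three properties of the loss. The first and third are known [13]–[15], and we include their proofs.

*Lemma 2:* Let $v$ be concave, the entropic case included.

1) $D$ is jointly convex and lower semicontinuous on $I\times I$.
2) $D(\max(g,q),\max(g,f))\le D(q,f)$ for all $g,q,f\in I$.
3) For all $q,y,h,f\in I$,
$$D(q,h)\le D(q,y)+D(q,f)+R(y,h,f). \tag{6}$$

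*Proof:* The function $(a,b)\mapsto a^2/b$ is convex, and is nonincreasing in $b$. The last integrand in (3) is therefore jointly convex in $(q,f)$. Lower semicontinuity is clear from the formulas.

For part 2, note that $D$ is nonnegative, convex in each argument, and zero on the diagonal. Moving one argument toward the other therefore cannot increase it. Taking maxima with $g$ either does this, changes nothing, or makes the arguments equal.

For part 3, suppose first that $v>0$. The tangent plane of $D$ at $(y,h)$ gives

$$D(q,f)\ge D(y,h)+(q-y)\int_h^y\frac{ds}{v(s)}-R(y,h,f).$$

The first two terms on the right add up to $\int_h^y(q-s)\,ds/v(s)=D(q,h)-D(q,y)$. This proves (6), and also covers the entropic case with positive arguments.

It remains to consider zero arguments in the entropic case. If $q=0$, then (6) reads $h\le h+yf/h$. If $q>0$ and one of $y,h,f$ is zero, its right-hand side is infinite. **Q.E.D.**

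*Theorem 1:* Let $v$ be concave, the entropic case included. Every sequence of fits (5) satisfies

$$\tilde d_n\le\tilde d_{n+1}+d_n^*,\qquad n=0,\ldots,N-1.$$

*Proof:* Let $y=P_n\tilde J_{n+1}$. Jensen's inequality and parts 1 and 2 of Lemma 2 give

$$\pi_n[D(Q_n,y)]\le\pi_{n+1}[D(J_{n+1},\tilde J_{n+1})]\le\tilde d_{n+1}.$$

For $f\in\mathcal C_n$, integrate (6) with $q=Q_n$ and $h=\tilde Q_n$, to obtain

$$\tilde d_n\le\tilde d_{n+1}+\pi_n[D(Q_n,f)]+\pi_n[R(y,\tilde Q_n,f)]. \tag{7}$$

Up to this point, we have used the definition of a fit only for integrability. By (4), the last term is nonpositive. Take the infimum over $f$. **Q.E.D.**

For $v\equiv1$ and the setting of [1], we have $\tilde d_n=\alpha^{2n}\tilde e_n^2/2$ and $d_n^*=\alpha^{2n}(e_n^*)^2/2$, so Theorem 1 is exactly (1). In the entropic case, the relevant quantity is the dimensionless number

$$\kappa=\frac1{Q_0}\sum_{n=1}^{N-1}\inf_{f\in\mathcal C_n}\pi_n[H(Q_n,f)].$$

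*Corollary 1:* Under Assumption 1, the entropic algorithm is well defined, and

$$\pi_n\big[|\tilde Q_n-Q_n|\big]\le(\sqrt{2\kappa}+\kappa)\,Q_0,\qquad 0\le n<N.$$

In particular, $|\tilde Q_0/Q_0-1|\le\sqrt{2\kappa}+\kappa$. If each $\mathcal C_n$ contains some $f$ with $|f-Q_n|\le\eta Q_n$, where $\eta\le1/2$, then $\kappa\le N\eta^2$.

*Proof:* Fits exist by Lemma 1, and Theorem 1 gives $\tilde d_n\le\kappa Q_0$. We claim that

$$|f-q|\le\sqrt{2qH(q,f)}+H(q,f). \tag{8}$$

This is immediate if $qf=0$. Otherwise, put $\Delta=f/q-1$ and $k=H(q,f)/q=\Delta-\log(1+\Delta)$. If $\Delta\le0$, then $k\ge\Delta^2/2$. If $\Delta>0$, put $s=\log(1+\Delta)$. Then $k=e^s-1-s\ge s^2/2$, so $\Delta=s+k\le\sqrt{2k}+k$. This proves (8).

Integrate (8), and use the Cauchy–Schwarz inequality and (2). For the last assertion, (3) gives $H(q,f)\le(q-f)^2/(2\min(q,f))\le\eta^2q$, and (2) applies again. **Q.E.D.**

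In the example of Section IV-A, take nonnegative combinations of the features, and compare $Q_n$ with $f=Q_0M_n^{(2)}$. The relative entropy between two normal laws gives $\pi_n[H(Q_n,f)]=Q_0\gamma^2n/2$, so $\kappa\le1/(4N^2)$. The entropic method therefore has relative error at most $1/N$. On the same architecture, least squares is off by a factor of at least $e^N/(20N)$ for large $N$.

The entropic loss penalizes relative errors even where $Q_n$ is tiny, so $\kappa$ need not be small when the mean-square errors are. A shifted loss gives both kinds of guarantee at once.

*Corollary 2:* Let Assumption 1 hold, and use $v(s)=c+s$ with $c>0$. Then

$$(\tilde Q_0-Q_0)^2\le\left(1+\frac{\max(Q_0,\tilde Q_0)}c\right)\sum_{n=1}^{N-1}\inf_{f\in\mathcal C_n}\pi_n\Big[\min\big\{(Q_n-f)^2,\;2cH(Q_n,f)\big\}\Big].$$

*Proof:* By (3),

$$\frac{(q-f)^2}{2(c+\max(q,f))}\le D(q,f)\le\min\left\{\frac{(q-f)^2}{2c},\,H(q,f)\right\}.$$

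Apply Lemma 1 and Theorem 1. **Q.E.D.**

Thus, for a nonnegative architecture and at the cost of the prefactor, the squared residual can be replaced by the smaller of two quantities, state by state.

Our last result in this section shows that the order $\sqrt\kappa$ in Corollary 1 is optimal, even when the approximation error is spread over all dates. It concerns procedures that depend only on the joint law of the payoffs and features along a trajectory, as the entropic algorithm does.

*Proposition 3:* Let $N\ge2$ and $0<s<1$. There are two problems that satisfy Assumption 1 with $K=1$, have the same joint law of payoffs and features, and have entropic errors $d_n^*\le Q_0s^2/(N-1)$ for all $n$. Any procedure that depends only on this law has expected relative error at least $s/5$ on one of them.

*Proof:* Let $\zeta_1,\ldots,\zeta_N$ be independent, each equal to $1-s$ with probability $1/N$, and to $1+s/(N-1)$ otherwise. They have mean 1 and variance $s^2/(N-1)$. In both problems, the payoff and the feature at date $n$ equal $Z_n=\zeta_1\cdots\zeta_n$.

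In the first problem, the state is $(\zeta_1,\ldots,\zeta_n)$. Then $Q_n=Z_n$, $Q_0=1$, and $d_n^*=0$.

In the second, the state at dates $1\le n<N$ also contains $\zeta_{n+1}$. Then $Q_n=V_{n+1}Z_{n+1}$ at these dates, where $V_N=1$ and $V_n=E[\max(1,\zeta_1V_{n+1})]$. Comparison with $V_{n+1}Z_n$, together with (2), gives

$$d_n^*\le V_{n+1}E[\zeta_1\log\zeta_1]\le Q_0\operatorname{Var}(\zeta_1).$$

Let $\tau$ be the first $n\ge1$ with $\zeta_{n+1}=1-s$, or $N$ if there is none. The time $\min(\tau+1,N)$ is a stopping time in the first problem, so $Z$ has mean 1 at that time. Moreover, $Z_\tau\ge\zeta_1$, and $\zeta_1$ is independent of $\tau$. The second price is therefore at least

$$E[Z_\tau]=1+sE[Z_\tau\mathbf 1_{\{\tau<N\}}]\ge1+s\big(1-(1-1/N)^{N-1}\big)\ge1+s/2.$$

By the triangle inequality, one of the two expected relative errors is at least $s/(4+s)\ge s/5$. **Q.E.D.**

## VI. Finite Samples

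Throughout this section, Assumption 1 holds, the loss is entropic, and the means $\pi_n[\phi_{nk}]$ are known. We represent each regression target by the density of a random set of states. Heavy tails then affect where the sample points fall, but do not produce large numerical responses.

### A. The Algorithm

Fix $\beta>0$ and set $\hat Q_N=0$. Given $\hat Q_{n+1}$, let $\hat J_{n+1}=\max(g_{n+1},\hat Q_{n+1})$, and choose an integrable envelope $u\ge\hat J_{n+1}$. Using fresh randomness, perform the following steps.

1) Draw a Poisson number, with mean $\beta\pi_{n+1}[u]$, of independent transitions $(x,x')$ from the law proportional to $u(x')\pi_n(dx)P_n(x,dx')$.
2) Keep each with probability $\hat J_{n+1}(x')/u(x')$. Let $\mathcal X$ be the multiset of initial states $x$ of the transitions kept.
3) Set $\hat Q_n=h_{\mathcal X}$, using one of the two estimators below.

By thinning, $\mathcal X$ is a Poisson process with intensity $\beta y\,d\pi_n$, where $y=P_n\hat J_{n+1}$. Until the end of Lemma 3, we drop the index $n$ and let $K$ be the number of features at that date.

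*Averaging estimator.* Define

$$Z(\mathcal X)=\int_Se^{-\beta\pi[\Phi r]}\prod_{x\in\mathcal X}(\Phi r)(x)\,dr,\qquad h_{\mathcal X}(x)=\frac{Z(\mathcal X+x)}{Z(\mathcal X)},$$

where $\mathcal X\pm x$ denotes the addition or removal of one point. By Assumption 1, $0<Z(\mathcal X)<\infty$. The coefficient vector of $h_{\mathcal X}$ is the mean of a log-concave distribution on $S$. For this estimator, put $K'=K$.

*Barrier estimator.* Suppose that $S$ is the orthant, and scale the features to have mean 1. Let $\lambda=6K$ and $h_{\mathcal X}=\Phi r$, where $r$ maximizes the strictly concave function

$$\sum_{x\in\mathcal X}\log(\Phi r)(x)+\lambda\sum_k\log r_k-\beta\sum_kr_k.$$

This requires only a smooth convex program in $K$ variables. For this estimator, put $K'=6K^2$.

Both estimators are everywhere positive.

### B. The Error Bound

The analysis rests on a deterministic property of the estimators.

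*Lemma 3:* For either estimator, every finite multiset $\mathcal X$, and every $f\in\mathcal C$,

$$\beta\pi[h_{\mathcal X}]=|\mathcal X|+K',\qquad \sum_{x\in\mathcal X}\frac{f(x)}{h_{\mathcal X-x}(x)}\le\beta\pi[f]. \tag{9}$$

*Proof:* Consider first the averaging estimator. Since $S$ is a cone, $Z(\mathcal X)$ is proportional to $\beta^{-|\mathcal X|-K}$. Differentiating its logarithm in $\beta$ gives the equality.

For the inequality, let $f=\Phi s$ with $s\in S$, and let $t>0$. Restrict the integral defining $Z(\mathcal X)$ to $S+ts\subset S$, expand the product, and discard the nonnegative terms of degree two or more in $t$. This gives

$$Z(\mathcal X)\ge e^{-\beta t\pi[f]}\Big(Z(\mathcal X)+t\sum_{x\in\mathcal X}f(x)Z(\mathcal X-x)\Big).$$

Compare the first-order terms as $t\downarrow0$, and use $h_{\mathcal X-x}(x)=Z(\mathcal X)/Z(\mathcal X-x)$.

Consider next the barrier estimator. Enumerate the points as $X_j$, and define probability vectors $p_j$ by $p_{jk}=r_k\phi_k(X_j)/(\Phi r)(X_j)$. The optimality conditions are

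$$\sum_jp_{jk}+\lambda=\beta r_k. \tag{10}$$

Summing over $k$ gives the equality in (9). Let

$$A=\lambda\,\mathrm{Id}+\sum_jp_jp_j^\top,\qquad \ell_j=p_j^\top A^{-1}p_j.$$

Then $\ell_j\le1/\lambda\le1/6$, and $\sum_j\ell_j=\operatorname{tr}(\mathrm{Id}-\lambda A^{-1})\le K$.

Fix $i$, and let $r^{(i)}$ be the maximizer for $\mathcal X-X_i$. Put $s_k=r_k^{(i)}/r_k$, $z_k=s_k-1$, and $t_j=p_j^\top s$. The optimality conditions for $r^{(i)}$ read

$$\sum_{j\ne i}\frac{p_{jk}}{t_j}+\frac\lambda{s_k}=\beta r_k.$$

Subtract this from (10), multiply by $z_k$, and sum over $k$. With $\omega=1-t_i$, we find

$$\omega=\sum_{j\ne i}\frac{(p_j^\top z)^2}{t_j}+\lambda\sum_k\frac{z_k^2}{s_k}.$$

Hence $0\le\omega<1$ and $z_k^2/s_k\le1/6$. It follows that all $s_k$, and therefore all $t_j$, are at most 2. Since $p_i^\top z=-\omega$, we obtain $z^\top Az\le2\omega+\omega^2$. The Cauchy–Schwarz inequality then gives $\omega^2\le\ell_i(2\omega+\omega^2)$. Thus $\omega\le2\ell_i/(1-\ell_i)$, and

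$$\frac{h_{\mathcal X}(X_i)}{h_{\mathcal X-X_i}(X_i)}=\frac1{1-\omega}\le\frac{1-\ell_i}{1-3\ell_i}\le1+4\ell_i.$$

Using $p_{ik}\le1$ and (10), we conclude that

$$\sum_i\frac{\phi_k(X_i)}{h_{\mathcal X-X_i}(X_i)}\le\frac1{r_k}\Big(\sum_ip_{ik}+4K\Big)\le\beta.$$

Taking nonnegative combinations over $k$ completes the proof. **Q.E.D.**

Let $\hat d_n=\pi_n[H(Q_n,\hat Q_n)]$ and $\hat d_N=0$. We call $m=\beta Q_0$ the *nominal sample size*, and we write $\mathbb E$ for expectation over the simulations.

*Theorem 2:* Under Assumption 1, the algorithm of Section VI-A satisfies

$$\mathbb E\hat d_n\le\mathbb E\hat d_{n+1}+d_n^*+\frac{K'}\beta,\qquad n=0,\ldots,N-1.$$

Consequently, with $\hat\kappa=\kappa+NK'/m$,

$$\mathbb E\left|\frac{\hat Q_0}{Q_0}-1\right|\le\sqrt{2\hat\kappa}+\hat\kappa.$$

With the envelope $u=g_{n+1}+\hat Q_{n+1}$, the expected total number of simulated transitions is at most $Nm(2+\sqrt{2\hat\kappa}+\hat\kappa)$.

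*Proof:* Condition on the simulations for later dates, so that $y=P_n\hat J_{n+1}$ is a fixed integrable function. We use the Mecke formula [21, Theorem 4.1]: if $\mathcal X$ is a Poisson process with finite intensity measure $\Lambda$, and $F\ge0$ is measurable, then

$$\mathbb E\sum_{x\in\mathcal X}F(x,\mathcal X-x)=\int\mathbb E F(x,\mathcal X)\,\Lambda(dx).$$

Take $F(x,\mathcal X)=f(x)/h_{\mathcal X}(x)$ with $f\in\mathcal C_n$. Lemma 3, together with $\mathbb E|\mathcal X|=\beta\pi_n[y]$, yields

$$\mathbb E\,\pi_n[yf/\hat Q_n]\le\pi_n[f],\qquad \mathbb E\,\pi_n[\hat Q_n]\le\pi_n[y]+K'/\beta.$$

Since $R(y,h,f)=yf/h-y-f+h$, it follows that $R(y,\hat Q_n,f)$ is integrable and

$$\mathbb E\,\pi_n[R(y,\hat Q_n,f)]\le K'/\beta.$$

Inequality (7) holds with $\hat Q$ in place of $\tilde Q$. Taking expectations, and then the infimum over $f$, proves the recursion.

Summing the recursion gives $\mathbb E\hat d_n\le\hat\kappa Q_0$. By (8), the Cauchy–Schwarz inequality, and (2),

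$$\mathbb E\,\pi_n\big[|\hat Q_n-Q_n|\big]\le(\sqrt{2\hat\kappa}+\hat\kappa)Q_0. \tag{11}$$

The case $n=0$ is the bound on the price. The expected number of transitions at date $n$ is $\beta\,\mathbb E\,\pi_{n+1}[g_{n+1}+\hat Q_{n+1}]$. By (2) and (11), this is at most $m(2+\sqrt{2\hat\kappa}+\hat\kappa)$. **Q.E.D.**

### C. Implementation

The price need not be known in order to choose $\beta$. With $G=\max_{n\ge1}\pi_n[g_n]$, we have $G\le Q_0\le NG$. The choice $\beta=m_0/G$ therefore gives $m_0\le m\le Nm_0$.

When $S_n$ is the orthant and $u=g_{n+1}+\hat Q_{n+1}$, the law in step 1 is a mixture of at most $K+1$ fixed laws. One is tilted by the payoff, and one by each feature. In lognormal models, a tilt by a product of powers of asset prices is a change of drift. In the example of Section IV-A, taking $m=N^3$ thus gives expected relative error $O(1/N)$ from an expected $O(N^4)$ transitions.

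If the payoffs are bounded by $B$, no tilting is needed. Replace $\hat J_{n+1}$ by $\min(\hat J_{n+1},B)$, which cannot increase $H(J_{n+1},\hat J_{n+1})$, and take $u=B$. Step 1 then draws ordinary transitions, $m_1=\beta B$ per date on average. The same proof gives the error bounds of Theorem 2, with

$$\hat\kappa=\kappa+\frac{NK'B}{m_1Q_0}.$$

## VII. Conclusion

The additive error bound of [1] extends from least squares to every quasi-likelihood loss with a concave variance function. For nonnegative payoffs and architectures, relative entropy turns it into a relative error bound that requires only first moments. This can improve on least squares by a factor exponential in the horizon. Given the feature means and a tilted sampler, the bound persists for finite samples, with a statistical term that depends only on $N$, $K$, and the sample size. We have not determined whether that term is optimal, or whether knowledge of the feature means can be dispensed with.
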